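\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\LARGE \bf The price of requiring a Lyapunov function\\ to be a sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard semidefinite program for global stability asks that both a Lyapunov function $V$ and $-\dot V$ be sums of squares (sos). We study what the first constraint costs once the second is imposed. We show that it is redundant, and stays redundant when decoupled states $\dot y=-y$ are appended, if and only if the solutions of the system are polynomials of bounded degree in the initial condition. Among homogeneous systems, only the linear ones qualify. We then show that the constraint can make the program infeasible in every degree. An explicit vector field on $\R^3$ has a sextic Lyapunov function with $-\dot V$ sos, yet no nonconstant polynomial meets both constraints. We prove that this cannot happen in the plane. Finally, we give a system that is certified in degree eight if only the top homogeneous component of $V$ has to be sos, and in no degree if $V$ itself, normalized by $V(0)=0$, has to be sos.
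\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R^n$ be a polynomial map with $f(0)=0$, and suppose we wish to prove that the origin of
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
is globally asymptotically stable (GAS). The usual computational approach is to search, by semidefinite programming, for a polynomial Lyapunov function subject to two sum of squares (sos) constraints:
\begin{align}
V&\quad\text{sos},\label{eq:Vsos}\\
-\dot V=-\langle\nabla V,f\rangle&\quad\text{sos}.\label{eq:Dsos}
\end{align}

Constraint \eqref{eq:Vsos} is regarded as the harmless one, since the square of a Lyapunov function is again a Lyapunov function. Squaring, however, multiplies $-\dot V$ by $2V$, and may therefore destroy \eqref{eq:Dsos}. Ahmadi and Parrilo \cite[Prop.~3.11, Lemma~3.12]{AP} proved that for linear systems no repair is needed, because \eqref{eq:Dsos} implies \eqref{eq:Vsos}. They also gave a gradient system for which the implication fails. These observations lead to two questions.

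\medskip
\noindent{\bf Problem 1:} Which vector fields share with linear ones the property that \eqref{eq:Dsos} implies \eqref{eq:Vsos}?

\smallskip
\noindent{\bf Problem 2:} If some Lyapunov function satisfies \eqref{eq:Dsos}, is there one, of any degree, that satisfies both constraints?
\medskip

Problem 1 needs some care, since the implication can hold for reasons unrelated to the dynamics. For $n=1$ it always holds, simply because nonnegative univariate polynomials are sos. For linear systems the implication is robust: it survives when we append decoupled stable states,
\begin{equation}\label{eq:ext}
\dot x=f(x),\qquad \dot y=-y,\qquad y\in\R^\ell .
\end{equation}
It is this robust property that we characterize.

\subsection{Contributions}

In Section~\ref{sec:red}, we consider any vector field that has a Lyapunov function satisfying \eqref{eq:Dsos}. We prove that \eqref{eq:Vsos} is redundant for all the systems \eqref{eq:ext} if and only if $f$ has a polynomial flow, and that it is enough to test $\ell=5$ (Theorem~\ref{thm:flow}). No genericity, homogeneity or hyperbolicity is assumed. If $f$ is homogeneous, or has a Lyapunov function with positive definite top homogeneous component, the property characterizes linearity (Corollary~\ref{cor:lin}). We do not know the least $\ell$ that can replace $5$, and we do not settle the case $\ell=0$, $n\ge2$.

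In Section~\ref{sec:feas}, we answer Problem 2 in every dimension. The answer is negative for $n\ge3$ (Theorem~\ref{thm:3d}) and positive for $n\le2$ (Theorem~\ref{thm:plane}). For homogeneous systems with homogeneous Lyapunov functions the answer is positive by \cite[Thm.~3.3]{AP}. We show that the increase in degree caused by \eqref{eq:Vsos} is nevertheless unbounded, even when $n$, $\deg f$ and $\deg V$ are fixed (Proposition~\ref{prop:hom}).

Section~\ref{sec:thc} concerns the proposal of \cite{AP} to impose \eqref{eq:Vsos} only on the top homogeneous component of $V$. That condition was shown there to be weaker for individual polynomials. We show that it certifies strictly more systems (Theorem~\ref{thm:thc}).

\subsection{Related literature}

Converse theorems producing sos certificates appear in \cite{AP,AE,PP}. In the other direction, \cite{AKP,LF,ZZG} give GAS systems with no polynomial Lyapunov function. Our examples are of a different kind, since they have polynomial Lyapunov functions and these even satisfy \eqref{eq:Dsos}. Polynomial flows and their relation to locally finite derivations are studied in \cite{BM,CZ}. Di Dio \cite{dD} describes generators of positivity preserving semigroups on polynomials through their resolvents. Local finiteness is part of the setting there, whereas we deduce it from a positivity property of the resolvent.

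We borrow several ideas from real algebraic geometry. The separating functional in Section~\ref{sec:red} is of the Cayley--Bacharach type used by Blekherman \cite{Bl}, following Hilbert. Nonnegative forms with no sos odd power were discovered by Stengle \cite{St} and are studied under the name \emph{stubborn} in \cite{BKR,BBK}. Our sextic $S$ is of this type, and the obstruction on a nodal cubic behind it is explained in \cite[Sec.~3]{BBK}. What we add is a dynamics that forces every Lyapunov function to inherit an obstruction. The planar proof combines blow-ups with theorems of Scheiderer, a strategy also used in \cite{BBK}, and works with a ring of bounded functions in the spirit of \cite{PS}.

\section{Preliminaries}\label{sec:prelim}

By a \emph{Lyapunov function} we mean a radially unbounded polynomial $V$ with $V(0)=0$ such that $V$ and $-\dot V$ are positive away from the origin. Its existence implies GAS. We call it a \emph{half certificate} if it satisfies \eqref{eq:Dsos}, and a \emph{full certificate} if it satisfies \eqref{eq:Vsos} as well. We write $t.h.c.(P)$ for the top homogeneous component of a polynomial $P$. The top and the lowest homogeneous components of an sos polynomial are sos. The sums of squares of elements of a fixed finite-dimensional space of polynomials form a closed cone.

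Let $LP=\langle\nabla_xP,f\rangle$, and let $\varphi_t$ be the flow of \eqref{eq:sys}. We say that $f$ has a \emph{polynomial flow} if the maps $\varphi_t$, $t\ge0$, are polynomial with degrees bounded independently of $t$. For example, the flow of $\dot x_1=-x_1$, $\dot x_2=-2x_2+x_1^2$ is $(e^{-t}x_1,\,e^{-2t}(x_2+tx_1^2))$. If the coordinate functions lie in a finite-dimensional $L$-invariant space of polynomials, then $f$ has a polynomial flow, because a basis of that space obeys a linear differential equation along trajectories.

For an sos polynomial $Q$, we write $P\lesssim Q$ if $CQ+P$ and $CQ-P$ are sos for some constant $C>0$. This relation is transitive, and for fixed $Q$ it defines a vector space of polynomials $P$. We have $PP'\lesssim P^2+P'^2$. Moreover, $P\lesssim Q$ and $P'\lesssim Q'$ imply $PP'\lesssim QQ'$, since
\[
2(C^2QQ'\pm PP')=(CQ+P)(CQ'\pm P')+(CQ-P)(CQ'\mp P').
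\]
Finally, if $v\ge1$ is a radially unbounded polynomial, then by the {\L}ojasiewicz inequality every polynomial is bounded in absolute value by a constant times a power of $v$.

\section{When the ``$V$ sos'' constraint is redundant}\label{sec:red}

\begin{theorem}\label{thm:flow}
Suppose that \eqref{eq:sys} has a half certificate. The following are equivalent.
\begin{enumerate}
\item[(a)] The vector field $f$ has a polynomial flow.
\item[(b)] For every $\ell\ge0$, every half certificate of \eqref{eq:ext} is sos.
\item[(c)] For $\ell=5$, every half certificate of \eqref{eq:ext} is sos.
\end{enumerate}
\end{theorem}

The substance of the theorem is that (c) implies (a). To prove it, we need to convert pointwise growth bounds into sos bounds with almost no loss in the exponent. For this we use the following result.

\begin{theorem}[Schweighofer, \cite{Schw}]\label{thm:schw}
Let $K=\{g_1\ge0,\dots,g_j\ge0\}$ be a basic closed semialgebraic set. Let $P$ be a polynomial that is bounded and positive on $K$. Suppose that the limits of $P$ along sequences tending to infinity in $K$ form a finite set of positive numbers. Then $P$ is a sum of products of the $g_i$ (including the empty product) with sos coefficients.
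\end{theorem}

\begin{lemma}\label{lem:dom}
Let $v$ be a radially unbounded polynomial with $v-1$ sos. Let $G$ be a polynomial and $b\ge0$ an integer such that $G/v^b\to0$ at infinity. Then there is an $N$ such that $G^{2j}\lesssim v^{2N+2bj}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Take $C>\sup G^2/v^{2b}$. On the set $\{(x,t):\pm(tv(x)-1)\ge0\}$, the polynomial $C-t^{2b}G^2$ is bounded and positive, and it tends to $C$ at infinity. By Theorem~\ref{thm:schw}, it is sos modulo $tv-1$. Substituting $t=1/v$ and clearing denominators, we get $v^{2N}G^2\lesssim v^{2N+2b}$ for some $N$. By induction, $v^{2N}G^{2j}\lesssim v^{2N+2bj}$. The claim follows because $1\lesssim v^{2N}$.
\end{proof}

The next proposition is the main step. In it, $z=(z_1,\dots,z_4)$ is a vector of parameters, and $L$ acts on $x$ only.

\begin{proposition}\label{prop:key}
Let $v$ be a radially unbounded polynomial such that $v-1$ and $-Lv$ are sos. Suppose that $f$ does not have a polynomial flow. Then there is an integer $k$ with the following property. For every sufficiently large $\lambda$, there is a polynomial $M(x,z)$, of degree at most $2k$ in $z$, such that $\lambda M-LM$ is sos and $M$ is not.
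\end{proposition}

\begin{proof}
We will perturb a polynomial $F(z)$ that lies on the boundary of the sos cone. The perturbation is tangent to the cone, but its image under $L$ points out of it.

\smallskip
\emph{Step 1: a polynomial whose growth is increased by $L$.}
For $\alpha=1,2,\dots$, the polynomials $g$ with $g/v^\alpha$ bounded form a finite-dimensional space. These spaces exhaust $\R[x]$, so one of them is not $L$-invariant. Replacing $v$ by $v^\alpha$ preserves the hypotheses. We may thus assume that there is a polynomial $g$ with $g/v$ bounded and $Lg/v$ unbounded.

By the curve selection lemma at infinity, $|Lg|/v\to\infty$ along a real curve $\gamma(s)$, $s\to+\infty$, given by Laurent series in $1/s$. After replacing $s$ by $s^2$, and $g$ by $-g$ if necessary, we have
\begin{equation}\label{eq:growth}
v(\gamma(s))\asymp s^m,\qquad g(\gamma(s))=O(s^m),\qquad (Lg)(\gamma(s))\sim\kappa s^{a+1},
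\end{equation}
with integers $a>m\ge1$ and $\kappa<0$. Truncating the series far enough preserves \eqref{eq:growth}, so we take the entries of $\gamma$ to be Laurent polynomials. Fix an integer $r\ge4$ such that
\begin{equation}\label{eq:zero}
v(\gamma(s))^{1/m}=O(|s|^{2-r})\quad\text{as } s\to0,
\end{equation}
and define a curve in parameter space by $\zeta(s)=(s,\,s^{3-r},\,s^{2-r},\,s^{-r})$.

From now on, $k$ is a multiple of $2ma$ that is sufficiently large in terms of the data chosen so far. Put
\[
w=1+\|z\|^2,\qquad R=v^{2k/m}+w^k .
\]
Both $R$ and $-LR$ are sos.

\smallskip
\emph{Step 2: sos estimates.} We claim that
\begin{align}
g^2q^2&\lesssim R&&\text{for } q\in\R[z],\ \deg q\le k-a,\label{eq:estA}\\
GT&\lesssim R&&\text{for } T\in\R[z],\ \deg T\le k+1,\ G\in\{g,Lg,L^2g\}.\label{eq:estB}
\end{align}
Lemma~\ref{lem:dom}, applied to $g^{2m}$ with $b=2m+1$ and $j=k/(2ma)$, gives $g^{2k/a}\lesssim v^{2N+(2m+1)k/(ma)}$ with $N$ independent of $k$. Since $2m+1<2a$, we obtain $g^{2k/a}\lesssim v^{2k/m}$ for large $k$. Now use the identity
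\[
A^J+(J-1)B^J-JAB^{J-1}=(A-B)^2\sum_{i=0}^{J-2}(i+1)A^{J-2-i}B^i
\]
with $A=g^2$, $B=w^a$ and $J=k/a$. It shows that $g^2w^{k-a}\lesssim R$. As $q^2\lesssim w^{k-a}$, this proves \eqref{eq:estA}.

For \eqref{eq:estB}, write a monomial of $T$ as $z^\beta z^{\beta'}$ with $|\beta|\le1$ and $|\beta'|\le k$. Then $Gz^\beta z^{\beta'}\lesssim G^4+z^{4\beta}+z^{2\beta'}$. By Lemma~\ref{lem:dom}, $G^4\lesssim v^{2k/m}$ for large $k$, and \eqref{eq:estB} follows.

\smallskip
\emph{Step 3: restriction to the curve.} For $l\ge1$, let
\[
\mathcal P_l=\operatorname{span}\{s^j:\ -lr\le j\le l,\ j\ne1-lr\},\qquad \dim\mathcal P_l=l(r+1).
\]
Under $z=\zeta(s)$, the monomials of degree at most $l$ become the powers $s^{i-lr}$, where $i$ is a sum of $l$ elements of $\{0,2,3,r,r+1\}$. Hence polynomials of degree at most $l$ are mapped into $\mathcal P_l$. The map is onto when $l\ge r^2$. Indeed, each $i$ with $2\le i<r^2$ is a sum of at most $l$ twos and threes, and each $i$ with $r^2\le i\le l(r+1)$ is a sum of $\lceil i/(r+1)\rceil$ terms equal to $r$ or $r+1$.

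We claim that for $e\in\R[x,z]$,
\begin{equation}\label{eq:restrict}
e^2/R\ \text{bounded}\quad\Longrightarrow\quad e(\gamma(s),\zeta(s))\in\mathcal P_k .
\end{equation}
Such an $e$ has the form $\sum_{|\beta|\le k}e_\beta(x)z^\beta$. Substitute $z=v(x)^{1/m}\xi$ with $\|\xi\|\le1$. By equivalence of norms on polynomials of degree at most $k$ in $\xi$, we get $|e_\beta|\le Cv^{(k-|\beta|)/m}$. If $|\beta|=k$, then $e_\beta$ is constant, and the corresponding term restricts to an element of $\mathcal P_k$. If $|\beta|<k$, then by \eqref{eq:growth} and \eqref{eq:zero} the Laurent polynomial $e_\beta(\gamma(s))\zeta(s)^\beta$ is $O(s^k)$ at infinity and $O(|s|^{2-kr})$ at zero. So it too lies in $\mathcal P_k$.

\smallskip
\emph{Step 4: a separating functional.} Let $\Gamma=-\Gamma$ be a set of $d=k(r+1)$ nonzero real numbers, and put
\[
h(s)=s^{-kr}\prod_{p\in\Gamma}(s-p)\in\mathcal P_k,\qquad u_p=\frac1{p^2h'(p)}\quad(p\in\Gamma).
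\]
The product has a nonzero constant term and no linear term. Hence the elements of $\mathcal P_l$ that vanish on $\Gamma$ form $\R h$ if $l=k$, and $h\mathcal P_{l-k}$ if $l>k$. Counting dimensions, restriction to $\Gamma$ maps $\mathcal P_{k+1}$ onto $\R^\Gamma$ and maps $\mathcal P_k$ onto a hyperplane.

For a Laurent polynomial $P$, the sum $\sum_pu_pP(p)$ is the sum of the residues of $P\,ds/(s^2h)$ on $\Gamma$. If $P\in\mathcal P_k$, then $P/h$ is bounded at infinity, and it is regular with vanishing derivative at zero. There are then no other residues, so the hyperplane is given by
\begin{equation}\label{eq:CB}
\sum_{p\in\Gamma}u_pP(p)=0 .
\end{equation}
Fix $p_0\in\Gamma$. By \eqref{eq:CB} and Step 3, there is a $q_0\in\R[z]$ of degree at most $k$ such that $u_pq_0(\zeta(p))$ equals $1$ for $p\ne p_0$ and $1-d$ for $p=p_0$. Define a linear functional on $\R[x,z]$ by
\[
\mu(P)=\sum_{p\in\Gamma}\frac{u_p}{q_0(\zeta(p))}\,P(\gamma(p),\zeta(p)).
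\]
Suppose that $e^2/R$ is bounded, and let $\xi_p=u_pe(\gamma(p),\zeta(p))$. By \eqref{eq:restrict} and \eqref{eq:CB}, $\sum_p\xi_p=0$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:mupos}
\mu(e^2)=\sum_{p\ne p_0}\xi_p^2-\frac{\xi_{p_0}^2}{d-1}\ge0 .
\end{equation}
Note also that $\mu(q_0^2)=0$.

\smallskip
\emph{Step 5: a tangent direction.} Let $\tilde q_0=z_1^{k-a}$. Choose $T\in\R[z]$ of degree at most $k+1$ that agrees with $q_0\tilde q_0$ on $\zeta(\Gamma)$. We claim that there is a finite decomposition in $\R[z]$
\begin{equation}\label{eq:T}
T=\sum_{i\ge0}q_i\tilde q_i,\qquad \deg q_i\le k,\quad\deg\tilde q_i\le k-a,\quad q_i|_{\zeta(\Gamma)}=0\ \text{ for } i\ge1 .
\end{equation}
The polynomial $T-q_0\tilde q_0$ has degree at most $2k-a$ and vanishes on $\zeta(\Gamma)$, so its restriction to $\zeta$ lies in $h\mathcal P_{k-a}$. By Step 3 we can lift the two factors to $q_1$ and $\tilde q_1$. The remainder $T-q_0\tilde q_0-q_1\tilde q_1$ lies in the ideal of the curve $\zeta$. Fix a Gr\"obner basis of this ideal for a degree-compatible order. Its elements have degree at most $k$ when $k$ is large. The remainder is a linear combination of products of a basis element and a monomial, each product having degree at most $2k-a$. Splitting each monomial in two gives \eqref{eq:T}.

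Let $F=\sum_iq_i^2$. Then
\begin{equation}\label{eq:values}
\mu(F)=0,\qquad\mu(gT)=0,\qquad\mu((Lg)T)=\kappa .
\end{equation}
The first equality is clear. For $G\in\{g,Lg\}$, the number $\mu(GT)=\sum_pu_pG(\gamma(p))p^{k-a}$ is the sum of the residues on $\Gamma$ of
\[
\frac{G(\gamma(s))\,s^{k-a}}{s^2h(s)}\,ds .
\]
For large $k$ this form is regular at zero, so the sum equals the coefficient of $ds/s$ in its expansion at infinity. Since $h\sim s^k$, \eqref{eq:growth} shows that this coefficient is $0$ for $G=g$ and $\kappa$ for $G=Lg$.

\smallskip
\emph{Step 6: the polynomial $M$.} By \eqref{eq:estA} and \eqref{eq:estB}, there is a $C>0$ such that
\[
Q=CR-g^2\sum_i\tilde q_i^{\,2}-2(L^2g)T
\]
is sos. Nothing chosen so far depends on $\lambda$. Define
\[
M=F+2\lambda^{-2}\big(g+\lambda^{-1}Lg\big)T+C\lambda^{-4}R .
\]
Since $LF=LT=0$, we get from \eqref{eq:T} that
\[
M-\lambda^{-1}LM=\sum_i\big(q_i+\lambda^{-2}g\tilde q_i\big)^2+\lambda^{-4}Q+C\lambda^{-5}(-LR),
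\]
which is sos. By \eqref{eq:estB}, $M/R$ is bounded. If $M$ were sos, \eqref{eq:mupos} would apply to each square and give $\mu(M)\ge0$. But by \eqref{eq:values},
\[
\mu(M)=2\kappa\lambda^{-3}+C\mu(R)\lambda^{-4},
\]
which is negative for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
To see that (a) implies (b), we adapt the argument of \cite{AP} for linear systems. The flow $\psi_t$ of \eqref{eq:ext} is polynomial of bounded degree. If $V$ is a half certificate, then
\[
V-V\circ\psi_t=\int_0^t(-\dot V)\circ\psi_\tau\,d\tau
\]
is sos, with degree bounded independently of $t$. As $t\to\infty$ it converges to $V$ pointwise, hence coefficientwise. So $V$ is sos. Clearly (b) implies (c).

Now suppose that (a) fails, and let $V_0$ be a half certificate of \eqref{eq:sys}. Write $y=(y_0,\dots,y_4)$. If $V_0$ is not sos, then $V_0+\|y\|^2$ violates (c). Otherwise, apply Proposition~\ref{prop:key} with $v=1+V_0$ and a large even integer $\lambda\ge2k$. Put $z=(y_1,\dots,y_4)/y_0$ and
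\[
V_1(x,y)=y_0^\lambda M(x,z).
\]
This is a polynomial, homogeneous of degree $\lambda$ in $y$. Setting $y_0=1$ shows that it is not sos. Along \eqref{eq:ext}, we have $-\dot V_1=y_0^\lambda(\lambda M-LM)(x,z)$. This is sos, because $\lambda M-LM$ is a sum of squares of polynomials of degree at most $k\le\lambda/2$ in $z$. Thus $V_1$ is nonincreasing along trajectories, and it tends to $V_1(0)=0$ along them, so $V_1\ge0$.

It follows that $V_1+\delta(V_0+\|y\|^2)$ is a half certificate for every $\delta>0$. By closedness of the sos cone, it is not sos when $\delta$ is small. Hence (c) fails.
\end{proof}

\begin{corollary}\label{cor:lin}
Suppose that \eqref{eq:sys} has a half certificate. Suppose also that $f$ is homogeneous, or that it has a Lyapunov function $V$ with $t.h.c.(V)$ positive definite. Then the conditions of Theorem~\ref{thm:flow} hold if and only if $f$ is linear.
\end{corollary}

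\begin{proof}
Linear systems have polynomial flows. Conversely, let the flow be polynomial. If $t.h.c.(V)$ is positive definite, then $V\circ\varphi_t\le V$ gives $\|\varphi_t(x)\|\le C(1+\|x\|)$. So each $\varphi_t$ is linear, and so is $f$.

If $f$ is homogeneous of degree $d>1$, then $\varphi_1(\rho x)/\rho=\varphi_{\rho^{d-1}}(x)\to0$ as $\rho\to\infty$. As $\varphi_1$ is polynomial and fixes the origin, this forces $\varphi_1=0$, contradicting uniqueness of solutions.
\end{proof}

\begin{remark}
In discrete time the constraint is redundant for every polynomial map $\Phi$. Let $V$ be a Lyapunov function for $x_{j+1}=\Phi(x_j)$ with $V-V\circ\Phi$ sos. Telescoping as in \cite[Prop.~3.10]{AP} shows that $V-V\circ\Phi^j$ is sos for all $j$. This polynomial lies between $0$ and $V$, so its degree is at most $\deg V$. Its limit $V$ is therefore sos.
\end{remark}

\section{When the ``$V$ sos'' constraint destroys feasibility}\label{sec:feas}

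\subsection{A counterexample in dimension three}

Consider the ternary forms and the curve
\[
c=x_2^2x_3-x_1^2(x_1+x_3),\qquad S=c^2+x_3^3c+x_3^5(x_1+x_3),\qquad\pi(s)=(s^2-1,\ s^3-s,\ 1).
\]
The sextic $S$ is nonnegative. Indeed, on the plane $x_3=1$,
\[
S=\big(c+\tfrac12\big)^2+x_1+\tfrac34=c^2+x_2^2+(x_1+1)^2(1-x_1),
\]
and the two expressions cover $x_1\ge0$ and $x_1\le0$ respectively. We have $c(\pi(s))=0$ and $S(\pi(s))=s^2$.

Since $\pi(1)=\pi(-1)$, every polynomial restricts along $\pi$ to an element of
\[
\mathcal N=\{p\in\R[s]:\ p(1)=p(-1)\}.
\]
If $bs^j=\sum_ip_i^2$ with $b\neq0$, then $b>0$, $j$ is even, and each $p_i$ is a scalar multiple of $s^{j/2}$. Therefore
\begin{equation}\label{eq:parity}
bs^j\ (b\ne0)\text{ is a sum of squares of elements of }\mathcal N\text{ only if }b>0\text{ and }4\mid j .
\end{equation}

For a polynomial $V$ on $\R^3$, define the vector field
\[
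Z_V=c\;\nabla V\times(x_3\nabla c+c\,e_1),\qquad e_1=(1,0,0).
\]
It conserves $V$ and vanishes on the cone $c=0$. The field $Z_S$ is homogeneous of degree $11$. The next lemma shows that a form which does not increase along $Z_S$ has very little freedom on this cone.

\begin{lemma}\label{lem:rigid}
Let $G$ be a nonzero sos form with $\langle\nabla G,Z_S\rangle\le0$ on $\R^3$. Then $G(\pi(s))=bs^{4k}$ for some $b>0$ and some integer $k\ge0$. Consequently, $s^2G(\pi(s))$ is not a sum of squares of elements of $\mathcal N$.
\end{lemma}

\begin{proof}
For a form $P$, let $\{P\}=\det(\nabla P,\nabla S,\nabla c)$. A direct computation gives
\[
\nabla c(\pi)=(s^2-1)\,\pi\times\pi',\qquad\pi\times\pi'=\big(1-3s^2,\ 2s,\ (s^2-1)^2\big).
\]
Write $p=P\circ\pi$. The Binet--Cauchy and Euler identities yield
\begin{equation}\label{eq:bracket}
\{P\}(\pi(s))=2s(s^2-1)\big((\deg P)\,p-3sp'\big).
\end{equation}
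In particular, $\{x_1\}(\pi(s))=-2s(s^2-1)(5s^2+1)$.

Write $G=c^jP$ with $P$ not divisible by $c$. The cubic $c$ is irreducible, so $p=P\circ\pi$ is not identically zero. Since $c$ changes sign at $\pi(s)$ for $s\ne\pm1$ and $G\ge0$, the exponent $j$ is even. We compute
\[
\langle\nabla G,Z_S\rangle=c^{j+1}\Big(x_3\{P\}-j\{x_1\}P+c\det(\nabla P,\nabla S,e_1)\Big).
\]
The left side does not change sign and $j+1$ is odd, so the expression in parentheses vanishes along $\pi$. By \eqref{eq:bracket}, this means
\[
(\deg P)\,p-3sp'=-j(5s^2+1)\,p .
\]
Comparing degrees gives $j=0$. The equation then says that $p$ is a scalar multiple of a power of $s$. Both claims now follow from \eqref{eq:parity}.
\end{proof}

\begin{theorem}\label{thm:3d}
Let $V=S+\|x\|^2$, and consider the vector field of degree $11$ on $\R^3$ given by
\[
f=Z_V-\langle x,\nabla V\rangle\,x-\nabla V .
\]
Then $V$ is a half certificate, and $\dot V\le-4V$. However, there is no nonconstant polynomial $W$ such that $t.h.c.(W)$ and $-\dot W$ are both sos. In particular, no nonconstant polynomial satisfies \eqref{eq:Vsos}--\eqref{eq:Dsos}.
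\end{theorem}

\begin{proof}
We have $V\ge\|x\|^2$ and
\[
-\dot V=\langle x,\nabla V\rangle^2+\|\nabla V\|^2 .
\]
Since $\langle x,\nabla V\rangle=6S+2\|x\|^2\ge2V$, we get $\|\nabla V\|^2\ge4V^2/\|x\|^2\ge4V$. This proves the first claim.

Suppose that $W$ exists, and let $G=t.h.c.(W)$ have degree $e>0$. The polynomial $\dot W\le0$ has degree at most $e+10$, and its component of that degree is $\langle\nabla G,Z_S\rangle$. This component is therefore nonpositive, and Lemma~\ref{lem:rigid} applies to $G$. Since $Z_V$ vanishes on the cone $c=0$,
\[
-\dot W(\rho\pi(s))=6e\,s^2G(\pi(s))\,\rho^{e+6}+(\text{lower powers of }\rho).
\]
The left side is a sum of squares in $\mathcal N[\rho]$. Its leading coefficient is thus a sum of squares in $\mathcal N$, contradicting Lemma~\ref{lem:rigid}.
\end{proof}

Appending states as in \eqref{eq:ext} answers Problem 2 negatively for every $n\ge3$, because a full certificate would restrict to one on $y=0$. For homogeneous systems, the same obstruction appears as an unbounded increase in degree.

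\begin{proposition}\label{prop:hom}
For $\varepsilon>0$, let $V=S+\varepsilon\|x\|^6$ and
\[
f_\varepsilon=Z_V-\varepsilon x_3^4\langle x,\nabla V\rangle\,x-\varepsilon^2\|x\|^6\nabla V .
\]
Then $f_\varepsilon$ is homogeneous of degree $11$, and the sextic $V$ is a half certificate. The least degree of a full certificate tends to infinity as $\varepsilon\to0$.
\end{proposition}

\begin{proof}
The form $V$ is positive definite, and so is $-\dot V=36\varepsilon x_3^4V^2+\varepsilon^2\|x\|^6\|\nabla V\|^2$, which is sos.

Suppose that full certificates of bounded degree exist along a sequence $\varepsilon\to0$. Their top homogeneous components $G_\varepsilon$ are sos, and so are the forms $-\dot G_\varepsilon$. After scaling and passing to a subsequence, the $G_\varepsilon$ have a common degree $e>0$ and converge to a nonzero sos form $G$. Since $f_\varepsilon\to Z_S$, Lemma~\ref{lem:rigid} applies to $G$. On the other hand,
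\[
-\varepsilon^{-1}\dot G_\varepsilon(\pi(s))\longrightarrow6e\,s^2G(\pi(s)).
\]
By closedness, the limit is a sum of squares in $\mathcal N$, which is a contradiction.
\end{proof}

\subsection{Planar systems}

We now show that dimension three is the smallest possible in Theorem~\ref{thm:3d}. In contrast with \cite[Thm.~3.5]{AP}, we start from a half certificate, but assume nothing about its top homogeneous component. We need the following results.

\begin{theorem}[Scheiderer]\label{thm:sch}
Let $H$ be a finitely generated $\R$-algebra whose set of real points is compact, and let $P\in H$ be nonnegative on this set.
\begin{enumerate}
\item[(i)] If $P$ is sos in $H_{\mathfrak m}$ for every maximal ideal $\mathfrak m$, then $P$ is sos in $H$.
\item[(ii)] If $H_{\mathfrak m}$ is regular of dimension two, or if $P$ is a unit in $H_{\mathfrak m}$, then $P$ is sos in $H_{\mathfrak m}$.
\end{enumerate}
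\end{theorem}

Part (i) is the archimedean local--global principle of \cite{Sch06}, whose hypothesis holds by Schm\"udgen's theorem \cite{Schm}. Part (ii) is \cite[Thm.~4.8 and Cor.~2.4]{Sch01}.

\begin{lemma}\label{lem:plane}
If $V\in\R[x_1,x_2]$ is nonnegative and radially unbounded, then $V(1+V)^{2N}$ is sos for some $N$.
\end{lemma}

\begin{proof}
Let $t=1/(1+V)$. It suffices to show that $t(1-t)=Vt^2$ is sos in some subring $H$ of $\R[x_1,x_2,t]$.

\emph{The ring $H$.} Starting from the real projective plane, blow up real points of indeterminacy of $V$ until none is left. We obtain a smooth projective surface $X$, and $\R^2$ is dense in $X(\R)$. The boundary $B=X\setminus\mathbb A^2$ is a tree of real projective lines. The function $t$ is regular and nonnegative on $X(\R)$, and it vanishes on $B(\R)$ by radial unboundedness. So it vanishes to positive even order along each component of $B$. Thus
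\[
\operatorname{div}(t)=2D-E,
\]
where $D$ is effective with support $B$, and $E$ is the closure of the affine divisor $1+V=0$. The divisor $E$ has no real points and shares no component with $D$.

The linear system $|2D|$ therefore has a finite base locus. By the Zariski--Fujita theorem \cite[Rem.~2.1.32]{Laz}, such a system has a base point free multiple. Let $\rho:X\to Y$ be the resulting morphism with connected fibres onto a normal projective variety. A multiple of $E$ is the pullback of an ample divisor. Hence $U=X\setminus E$ is the preimage of an affine open set $\operatorname{Spec}H\subset Y$, where $H=\mathcal O(U)\subset\R[x_1,x_2,t]$ is finitely generated and contains $t$.

A complete complex curve not contained in $B$ meets $B$. It has positive intersection with $D$, and so is not contracted. Thus $\rho$ is an isomorphism except over finitely many points, which we call special, whose fibres are connected unions of components of $B$. The special points are real. The real points of $\operatorname{Spec}H$ form the compact set $\rho(X(\R))$, in which $\R^2$ is dense. By Theorem~\ref{thm:sch}, it remains to show that $t(1-t)$ is sos in the local ring at each special point $y\in\operatorname{Spec}H$.

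\emph{The special points.} On $U(\C)$ the divisor of $t$ is $2D$. The germs of holomorphic square roots of $t$ therefore form an unramified double cover of $U(\C)$. The complex fibre $\rho^{-1}(y)$ is a tree of spheres, hence simply connected, so the cover is trivial near it. Thus $t=\tau^2$ with $\tau$ holomorphic near the fibre. Since $\rho$ is proper and $Y$ is normal, $\tau$ descends to a holomorphic germ at $y$.

Consider the ideal $I=H^0(U,\mathcal O(-D))$ of $H$. Proper direct images commute with analytification, so $I$ generates the ideal $(\tau)$ in the analytic local ring at $y$. Some $\eta\in I$ is therefore $\tau$ times a unit of that ring. The function $u=\eta^2/t$ lies in $H$ and does not vanish at $y$. It is nonnegative on $\R^2$, hence at all real points. The same holds for $1-t$. By Theorem~\ref{thm:sch}(ii), $u(1-t)$ is sos in the local ring of $H$ at $y$. Hence so is $t(1-t)=(\eta/u)^2\,u(1-t)$.
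\end{proof}

\begin{theorem}\label{thm:plane}
Every planar polynomial vector field that has a half certificate has a full certificate.
\end{theorem}

\begin{proof}
Let $V$ be a half certificate, take $N$ from Lemma~\ref{lem:plane}, and put $W=V(1+V)^{2N+2}$. Then $W$ is an sos Lyapunov function, and
\[
-\dot W=\Big((1+V)^{2N+2}+(2N+2)\big(V(1+V)^{2N}+V^2(1+V)^{2N}\big)\Big)(-\dot V)
\]
is a product of sums of squares.
\end{proof}

\section{Constraining only the top homogeneous component}\label{sec:thc}

The system in Theorem~\ref{thm:3d} also defeats the weaker conditions ``$t.h.c.(V)$ sos and $-\dot V$ sos'' proposed in \cite{AP}. By moving the obstruction from infinity to the origin, we can separate these conditions from the standard ones.

\begin{theorem}\label{thm:thc}
Let $V=S+\|x\|^8$ and
\[
f=Z_V-x_3^6\langle x,\nabla V\rangle\,x-\|x\|^{10}\nabla V .
\]
Then $V$ is a Lyapunov function for which $t.h.c.(V)$ and $-\dot V$ are sos and positive definite. However, there is no nonzero polynomial $W$ with $W(0)=0$ such that $W$ and $-\dot W$ are both sos.
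\end{theorem}

\begin{proof}
We have $t.h.c.(V)=\|x\|^8$ and $-\dot V=x_3^6\langle x,\nabla V\rangle^2+\|x\|^{10}\|\nabla V\|^2$. The latter is positive definite because $\langle x,\nabla V\rangle=6S+8\|x\|^8$ is.

Suppose that $W$ exists. Let $G$ be its lowest homogeneous component, which is sos and has degree $e>0$. The polynomial $\dot W\le0$ has no terms of degree below $e+10$, and its component of that degree is $\langle\nabla G,Z_S\rangle$. So Lemma~\ref{lem:rigid} applies to $G$. On the cone $c=0$,
\[
-\dot W(\rho\pi(s))=6e\,s^2G(\pi(s))\,\rho^{e+12}+(\text{higher powers of }\rho).
\]
The lowest nonzero coefficient of a sum of squares in $\mathcal N[\rho]$ is a sum of squares in $\mathcal N$. This contradicts Lemma~\ref{lem:rigid}.
\end{proof}

Unlike Theorem~\ref{thm:3d}, a separation of this kind needs the customary normalization $W(0)=0$. If $V$ is any half certificate with $t.h.c.(V)$ positive definite, then the homogenization of $1+V$ is a positive definite form. By \cite{Sch12}, all its sufficiently high powers are sos. For large $k$, the polynomial $W=(1+V)^{2k+1}$ then satisfies \eqref{eq:Vsos}--\eqref{eq:Dsos}, with $W(0)=1$.

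\end{document}
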